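\documentclass{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\cT{\mathcal{T}}
\def\cO{\mathcal{O}}
\def\cQ{\mathcal{Q}}
\def\bC{{\bf C}}
\def\be{\boldsymbol{\varepsilon}}
\def\tr{{\rm tr}}

\title{Minimax estimating equations for large time-evolving clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
\noindent We determine the efficiency that is lost by not knowing the within-cluster correlation, when a cluster of size $m$ is followed over a period comparable to $m$ and the covariates may depend on the past in any way. With Gaussian errors, an observation preceded by $m/c$ others can be guaranteed to contribute a fraction $e(c)$ of the information that it contributes to the quasi-score, and no martingale transform can guarantee more. The function $e$ is given by an explicit first-order differential equation. It behaves like $1-4c$ near $0$ and like $(\sqrt2-1)^{2\sqrt2}(1-c)$ near $1$, where the sample covariance of the residuals guarantees only the order $(1-c)^2$. The bound is attained, for all covariates simultaneously and also for a class of non-Gaussian errors, by reweighting the Cholesky factor of the sample covariance. As a consequence, we obtain the exact asymptotic minimax error for estimating an unstructured Gaussian covariance matrix in relative spectral norm.
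\end{abstract}

\maketitle

\section{Introduction}

Sensor networks, panels of regions and groups of patients under adjustable treatment produce many correlated series at once. Their covariates, such as lagged responses, control inputs and doses, are determined by earlier observations. For such data, Dumitrescu and Schiopu-Kratina \cite{DS} extended the generalized estimating equations of \cite{LZ} to martingale transforms, in which the working correlation used at each moment may be estimated from the past. They showed that, when the cluster size is bounded, this can be done with no asymptotic loss. The resulting confidence regions are as small as those of the quasi-score, which uses the true correlation. The case of non-random covariates is treated in \cite{BDS}.

Their result requires a consistent estimator of the whole correlation matrix. The sample covariance is not one when the cluster size $m$ is comparable to the length of the series, and procedures based on it then behave poorly \cite{BK}. The theory for large clusters in \cite{XY} gives consistency and asymptotic normality for a given working correlation, but does not say how good an estimated one can be. We ask how much of the efficiency of the quasi-score can be guaranteed in this regime, and by which estimating equation.

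The answer is the following. For $0<c<1$, let $r_c=(\sqrt c+\sqrt{1+c})^2$ and solve
\begin{equation}
\frac{dk}{dr}=\frac{(k^2-r)(r-k)}{r^2(1+k)},\qquad k(r_c)=r_c. \label{ode}
\end{equation}
Let $\rho(c)$ be the first $r>r_c$ at which $k(r)^2=r$, and put
\begin{equation}
\tau(c)=\frac{\rho(c)-1}{\rho(c)+1},\qquad e(c)=1-\tau(c)^2, \label{eff}
\end{equation}
with $e(0)=1$ and $e(c)=0$ for $1\le c\le\infty$. We construct an estimating function which retains asymptotically the fraction $e(m/(i-1))$ of the information arriving at time $i$, whatever the correlation and the covariates. We also prove that no martingale transform has a better guarantee, for any distribution of the information over time. This includes transforms whose coefficients are arbitrary nonlinear functions of all the covariates and responses seen so far.

The same function solves a basic problem of multivariate analysis. Given $N$ observations from $N_m(0,\Sigma)$, with $m/N\to c$, the minimax value of $\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|$ is asymptotically $\tau(c)$. Equivalently, the smallest ratio of the extreme eigenvalues of $\Sigma^{-1}\widehat\Sigma$ that can be guaranteed is $\rho(c)$. As $c\to1$,
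$$\rho(c)\sim\frac{4(1+\sqrt2)^{2\sqrt2}}{1-c},$$
whereas the sample covariance gives $\{(1+\sqrt c)/(1-\sqrt c)\}^2\sim16/(1-c)^2$. To our knowledge, only the order $\sqrt{m/N}$ of the minimax error was known; see, e.g., \cite{FORW}.

Several of our tools come from earlier work. Reweighted Cholesky factors and the use of the triangular group go back to James and Stein \cite{JS}, who treated the entropy loss; see also \cite{GH}. The condition number loss and its connection with the Kantorovich inequality were studied in \cite{DG}, for spiked covariance matrices. Our sum-of-squares identity on Fock space follows the method of Lehner \cite{Le}, which was extended to smallest singular values in \cite{PvH}. The optimality criterion behind \eqref{ode} is a continuous version of the one in \cite{FS} for the best diagonal scaling of a matrix. The new steps are the solution of this scaling problem for the Cholesky factor of a Wishart matrix, and the construction of covariates which are unfavourable for every choice of coefficients.

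The plan is as follows. Section \ref{model} contains the assumptions, and Section \ref{exog} explains why dependence on the past changes the problem. The working covariance is constructed in Section \ref{constr}, and the limiting distribution of the estimator is given in Section \ref{normality}. The main result is Theorem \ref{main} of Section \ref{optim}. The longer proofs are in the Appendix.

\section{Model assumptions}
\label{model}

Let $\{\cF_i\}_{i\ge0}$ be a filtration and suppose that the $m\times1$ responses satisfy
$$y_i=\mu_i(\beta)+A_i(\beta)^{1/2}\be_i(\beta),\qquad \beta\in\mathbb R^p,$$
where the mean $\mu_i(\beta)$ and the diagonal matrix $A_i(\beta)$ are $\cF_{i-1}$-measurable. We omit the argument when it is the true value $\beta_0$. Let $X_i=A_i^{-1/2}\partial\mu_i/\partial\beta^T$. In the linear model $y_i=X_i\beta+\be_i$ this is the matrix of covariates, and we use that name in general. Nothing is assumed about $X_i$ except that it is $\cF_{i-1}$-measurable.

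The error $\be_i$ is $\cF_i$-measurable and independent of $\cF_{i-1}$, with an unknown positive definite covariance matrix $\Sigma$. We use one of two assumptions:
\begin{itemize}
\item[$(G)$] $\be_i\sim N_m(0,\Sigma)$;
\item[$(B)$] $\be_i=B\chi_i$, where $B$ is a square matrix with $BB^T=\Sigma$, and the components of $\chi_i$ are independent, have mean $0$ and variance $1$, and are bounded by a fixed constant.
\end{itemize}
All limits are taken as $m\to\infty$, and $\Sigma$, the covariates and the horizon $n$ may depend on $m$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\succeq$ for the order of positive semidefinite matrices.

We consider the martingale transforms
\begin{equation}
g_n(\beta)=\sum_{i=1}^nZ_i(\beta)^T\be_i(\beta). \label{transform}
\end{equation}
A {\em rule} specifies each $m\times p$ matrix $Z_i(\beta)$ as a Borel function of $\beta$, the responses before time $i$ and the covariates up to time $i$. It does not involve $\Sigma$ or the mechanism that generates the covariates. The estimating functions of \cite{DS} correspond to $Z_i=\mathcal R_i^{-1}X_i$, with a predictable working correlation $\mathcal R_i$. Following \cite{He}, we measure the quality of \eqref{transform} by its martingale information
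$$\cI_n=H_n^TV_n^{+}H_n,\qquad H_n=\sum_{i=1}^nZ_i^TX_i,\qquad V_n=\sum_{i=1}^nZ_i^T\Sigma Z_i,$$
where $V_n^+$ is the Moore--Penrose inverse. The quasi-score has $Z_i=\Sigma^{-1}X_i$ and information $\cI_n^s=\sum_{i\le n}X_i^T\Sigma^{-1}X_i$.

We shall use two standard facts about an $N\times m$ matrix $G$ with independent standard normal entries, $N\ge m$. Its singular values lie within $\sqrt m+t$ of $\sqrt N$, with probability at least $1-2\exp(-t^2/2)$; see \cite{Ve}. Moreover, by Bartlett's decomposition,
\begin{equation}
G=\sqrt N\,QT, \label{bartlett}
\end{equation}
where $Q$ has orthonormal columns and $T$ is upper triangular and independent of $Q$. The entries of $T$ are independent, with $T_{jj}>0$, $NT_{jj}^2\sim\chi^2_{N-j+1}$ and $\sqrt NT_{jj'}\sim N(0,1)$ for $j<j'$.

\section{The special case of exogenous covariates}
\label{exog}

Let $p=1$ and define the efficiency of the $i$th term of \eqref{transform} by
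$${\rm eff}_i=\frac{(Z_i^TX_i)^2}{(Z_i^T\Sigma Z_i)(X_i^T\Sigma^{-1}X_i)}\in[0,1],$$
with $0/0=0$. The Cauchy--Schwarz inequality gives
\begin{equation}
\cI_n\le\sum_{i=1}^n{\rm eff}_i\,X_i^T\Sigma^{-1}X_i. \label{CS}
\end{equation}

Assume $(G)$ and take $Z_i=S^{-1}X_i$, as in \cite{DS}, where $S$ is the sample covariance of the $N=i-1$ past errors and $m/N\to c<1$. If $X_i$ is independent of those errors, then ${\rm eff}_i$ has a beta distribution which concentrates at $1-c$. This is the real analogue of a result in \cite{RMB}.

A stochastic covariate may depend on the same errors that were used to compute $S$. Suppose that $Z_i=WX_i$, and that the extreme eigenvalues of $\Sigma^{1/2}W\Sigma^{1/2}\succ0$ have ratio $\rho$. The Kantorovich inequality states that
\begin{equation}
{\rm eff}_i\ge\frac{4\rho}{(1+\rho)^2}, \label{kant}
\end{equation}
with equality for some $X_i$. For $W=S^{-1}$, the worst case therefore tends to $(1-c)^2/(1+c)^2$. This suggests making the ratio $\rho$ as small as possible. It does not show that doing so is optimal, because a rule sees $X_i$ before it chooses $Z_i$, and unfavourable covariates themselves carry information about $\Sigma$.

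\section{Construction of the working covariance}
\label{constr}

Fix $0<c<1$ and let $k$ solve \eqref{ode}. Dots denote derivatives with respect to $r$. On $[r_c,\rho(c)]$, put $\vartheta=k/\{(r+k)(1+k)\}$ and solve
\begin{equation}
\dot z_-=-\frac{z_-}{r+k},\quad \dot u_-=2\vartheta\Delta,\quad \dot u_+=\frac{2\vartheta\Delta}{r},\quad \dot x=-\vartheta\Delta z_-, \label{linear}
\end{equation}
where $\Delta=u_--u_+$. The values at $r_c$ are $z_-=1$, $u_-=1-c$, $u_+=(1-c)/r_c$ and $x=c$. Define
$$z_+=rz_-,\qquad w=\frac{u_-+ku_+}{1+k},\qquad w_c=\frac{2\lambda_+\lambda_-}{\lambda_++\lambda_-}\,w,$$
where $\lambda_\pm$ is the value of $z_\pm$ at $r=\rho(c)$. Thus $\lambda_+/\lambda_-=\rho(c)$. By the next lemma, all of these can be regarded as smooth functions of $x\in[0,c]$. Primes denote derivatives with respect to $x$.

\begin{lemma}
\label{odelemma}
$(a)$ The number $\rho(c)$ is finite and continuous in $c$, and $x$ decreases from $c$ to $0$ on $[r_c,\rho(c)]$. We have $z_\pm>0$ and $0<u_+<w<u_-$, and for both signs
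\begin{equation}
z'=-\frac1{w-u},\qquad u'=-\frac2z,\qquad u(c)z(c)=1-c. \label{state}
\end{equation}

$(b)$ There are positive functions $\varphi_\pm$ and a single function $q$ such that, for both signs,
\begin{equation}
q'=\frac{\varphi}{(w-u)^2},\quad \varphi'=-\frac{2q}{z^2},\quad q(0)=0,\quad \varphi(c)z(c)=u(c)q(c). \label{adjoint}
\end{equation}

$(c)$ As $c\to0$, $e(c)=1-4c+O(c^{3/2})$ and $w_c\to1$ uniformly. As $c\to1$, $(1-c)\rho(c)\to4(1+\sqrt2)^{2\sqrt2}$. In particular, $e$ is continuous on $[0,\infty]$.
\end{lemma}

{\bf Proof.} Since $\dot k=0$ when $k=r$, we have $\sqrt r<k<r$ for $r_c<r<\rho(c)$. Let $\cQ=2r+2k^2/r-(k-1)^2$. Differentiation gives
\begin{equation}
\dot\cQ=\frac{2k(r-k)}{r^2(1+k)}\cQ=\Big(\frac2r-f\Big)\cQ,\qquad f=\frac{2(r+k^2)}{r^2(1+k)}. \label{Qdot}
\end{equation}
As $(r_c-1)^2=4cr_c$, the initial value is $4r_c(1-c)$, and so
\begin{equation}
\cQ(r)=\frac{4(1-c)r^2}{r_c}\exp\Big(-\int_{r_c}^rf\Big). \label{Qform}
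\end{equation}
From $\cQ\ge0$ and $k\le r$ we get $k\le3\sqrt r$, hence $0<f\le20r^{-3/2}$. Thus $\cQ$ is bounded below by a positive multiple of $r^2$, while $\cQ\le4r$. It follows that $\rho(c)<\infty$. It is continuous because $k^2-r$ has derivative $-1$ at $\rho(c)$.

The first three equations in \eqref{linear} are linear, and $\dot\Delta=2\vartheta\Delta(r-1)/r$. Hence $z_\pm$, $\Delta$ and $u_+$ are positive, and $\dot x<0$. Since $w-u_+=\Delta/(1+k)$ and $u_--w=k\Delta/(1+k)$, dividing by $\dot x$ gives \eqref{state}.

Let $\varphi_+$ be a positive solution of $\dot\varphi_+=2\vartheta(k^2-r)\varphi_+/r^2$, and put
$$\varphi_-=k^2\varphi_+,\qquad q=\frac{\varphi_-z_--\varphi_+z_+}{\Delta}=\frac{\varphi_+z_-(k^2-r)}{\Delta}.$$
Then $\varphi_+'=-2q/z_+^2$. Equation \eqref{ode} says that $\dot\varphi_-=r^2\dot\varphi_+$, so $\varphi_-'=-2q/z_-^2$. Differentiating $q\Delta=\varphi_-z_--\varphi_+z_+$ and using \eqref{state}, we obtain
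$$q'=\frac{\varphi_+(1+k)^2}{\Delta^2}=\frac{\varphi_\pm}{(w-u_\pm)^2},\qquad (q\Delta)'=\frac{\varphi_+\cQ}{\Delta}.$$
At $r_c$ we have $k=r$ and $u_-=ru_+$, which gives $\varphi_\pm z_\pm=u_\pm q$. At $\rho(c)$ we have $q=0$. By \eqref{Qdot}, $\varphi_+\cQ/\Delta$ is constant, so $q\Delta$ is linear in $x$. The length of the range of $x$ is therefore the value at $r_c$ of
$$\frac{q\Delta}{(q\Delta)'}=\frac{z_-\Delta(k^2-r)}{\cQ},$$
which is $(r_c-1)^2/(4r_c)=c$. This proves $(a)$ and $(b)$.

As $c\to0$, $r_c=1+2\sqrt c+O(c)$ and $k=r_c+O((r-1)^3)$. Hence $\rho(c)=1+4\sqrt c+O(c)$, and $z_\pm,u_\pm\to1$ uniformly. This gives the first part of $(c)$.

For $c=1$, the solution of \eqref{ode} has $\cQ\equiv0$. It never meets the curve $k^2=r$, on which $\cQ=(1+\sqrt r)^2$. Thus $\rho(c)\to\infty$ as $c\to1$. By \eqref{Qform} and dominated convergence,
$$(1-c)\rho(c)\longrightarrow\frac{r_1}{4}\exp\int_{r_1}^\infty f,$$
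where $f$ is evaluated along $\cQ=0$. With $a=\sqrt r$, that curve is $k=a(\sqrt2a-1)/(a-\sqrt2)$, and
$$f\,dr=\Big(\frac6a+\frac2{a-\sqrt2}-\frac{4-2\sqrt2}{a-1}-\frac{4+2\sqrt2}{a+1}\Big)da.$$
Integrating from $a=1+\sqrt2$ gives $\exp\int f=16(1+\sqrt2)^{2\sqrt2-2}$, and $(c)$ follows. \hfill $\Box$

\vspace{2mm}

We now define the estimating function. Fix a cut-off $c_0<1$. At time $i$, let $N=i-1$ and $c_i=m/N$, with $c_1=\infty$. Write
$$S=\frac1N\sum_{s=1}^{N}\be_s(\beta)\be_s(\beta)^T=\widehat U^T\widehat U,$$
where $\widehat U$ is upper triangular with positive diagonal. Put $W_i(\beta)=0$ if $c_i>c_0$ or $S$ is singular, and otherwise
\begin{equation}
W_i(\beta)=\widehat U^{-1}\,{\rm diag}\{w_{c_i}(j/N),\ 1\le j\le m\}\,\widehat U^{-T}. \label{W}
\end{equation}
Our rule is $Z_i(\beta)=W_i(\beta)X_i(\beta)$. Let $J_j$ consist of the first $j$ columns of the identity matrix. Summation by parts gives
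\begin{equation}
W_i(\beta)=\sum_{j=1}^m\omega_jJ_j(J_j^TSJ_j)^{-1}J_j^T, \label{nested}
\end{equation}
where $\omega_j$ is the $j$th weight minus the next one, the $(m+1)$th weight being $0$. The sum $\sum_j|\omega_j|$ is bounded in terms of $c_0$. Thus $W_i$ combines the inverse sample covariances of nested sub-clusters.

\begin{theorem}
\label{spectrum}
Assume $(G)$ or $(B)$. For every $\epsilon>0$, with probability tending to $1$,
$$\|\Sigma^{1/2}W_i\Sigma^{1/2}-I\|\le\tau(c_i)+\epsilon\quad\mbox{for all $i$ with }c_i\le c_0.$$
\end{theorem}

The proof is in the Appendix.

\begin{remark}
{\rm Each of the two solutions of \eqref{state} bounds one edge of the spectrum. Part $(b)$ of Lemma \ref{odelemma} says that approximate eigenvectors at the two edges spread their mass over the coordinates with the same density $q'$. This is the property that makes the weights optimal.}
\end{remark}

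\section{Asymptotic normality}
\label{normality}

The next result confirms that $\cI_n^{-1}$ is the asymptotic covariance of the estimator, although $W_i$ is not consistent for $\Sigma^{-1}$. Its first condition is of the same type as the ergodicity assumption in \cite{DS}.

\begin{theorem}
\label{CLT}
Consider the linear model with $p$ fixed and the rule $Z_i(\beta)=W_i(\beta)X_i$. Assume $(G)$ and that, for some non-random positive definite matrices $M_n$,
$$(A)\qquad M_n^{-1/2}V_nM_n^{-1/2}\stackrel P\longrightarrow I,\qquad M_n^{-1/2}\cI_n^sM_n^{-1/2}=O_P(1).$$
Then there are estimators $\widehat\beta_n$ such that $P(g_n(\widehat\beta_n)=0)\to1$ and
$$M_n^{-1/2}H_n(\widehat\beta_n-\beta_0)\stackrel{\mathcal L}\longrightarrow N(0,I).$$
\end{theorem}

{\bf Proof.} The function $g_n$ does not change if responses and covariates are multiplied by an invertible lower triangular matrix. After this and a change of parameter, we may assume that $\Sigma=I$, $M_n=I$ and $\beta_0=0$.

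Fix $a>1$. We stop all sums before the first $i$ for which either $\sum_{s\le i}\|X_s\|_F^2>a$, or $c_i\le c_0$ and the sample covariance of $\be_1,\ldots,\be_{i-1}$ has an eigenvalue outside $[1/a,a]$. This stopping is predictable. The probability that it occurs by time $n$ is asymptotically as small as we wish when $a$ is large.

Let $\beta$ range over a fixed ball. Before stopping, $S(\beta)-S(0)$ and its derivatives in $\beta$ have norm $O(m^{-1/2})$. By \eqref{nested}, the same holds for $W_i(\beta)-W_i(0)$. Hence the martingale $\sum_iX_i^T\{W_i(\beta)-W_i(0)\}\be_i$ and its derivatives up to order $p$ have second moments $O(1/m)$. By the Sobolev inequality, it tends to $0$ in probability, uniformly on the ball. Therefore
$$g_n(\beta)=g_n(0)-H_n\beta+o_P(1),$$
uniformly on balls. Theorem \ref{spectrum} gives $0\preceq W_i\preceq2I$ for all $i$, with probability tending to $1$, and then $V_n/2\preceq H_n\preceq2\cI_n^s$. Brouwer's theorem, applied to $\beta\mapsto\beta+H_n^{-1}g_n(\beta)$, yields a root with $H_n\widehat\beta_n=g_n(0)+o_P(1)$.

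Finally, for $t\in\mathbb R^p$, the stopped variable $\exp\{\sqrt{-1}\,t^Tg_n(0)+t^TV_nt/2\}$ is bounded and has mean $1$. By $(A)$, $g_n(0)$ converges in distribution to $N(0,I)$. \hfill $\Box$

\section{Optimal estimating equations}
\label{optim}

\begin{theorem}
\label{main}
$(a)$ Assume $(G)$ or $(B)$. For every $\epsilon>0$ there is a cut-off $c_0<1$ for which the rule $Z_i=W_iX_i$ satisfies, with probability tending to $1$,
$$\cI_n\succeq\sum_{i=1}^n\{e(c_i)-\epsilon\}X_i^T\Sigma^{-1}X_i,$$
simultaneously for all $n$, all $p$ and all covariates.

$(b)$ Consider the linear model with $p=1$. For each $m$, take any rule, any $n$, and any numbers $\nu_1,\ldots,\nu_n\ge0$ with sum $\nu>0$. Then there are correlation matrices $\Sigma$ and predictable covariates, with errors satisfying $(G)$, such that
$$\sum_{i=1}^n|X_i^T\Sigma^{-1}X_i-\nu_i|=o_P(\nu)\quad\mbox{and}\quad \cI_n\le\sum_{i=1}^ne(c_i)\nu_i+o_P(\nu).$$
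\end{theorem}

{\bf Proof of $(a)$.} The columns of $H_n$ lie in the range of $V_n$. Expanding $(H_n-V_n)^TV_n^+(H_n-V_n)\succeq0$ gives
$$\cI_n\succeq2H_n-V_n=\sum_{i=1}^nX_i^T\Sigma^{-1/2}\{I-(\Sigma^{1/2}W_i\Sigma^{1/2}-I)^2\}\Sigma^{-1/2}X_i.$$
Choose $c_0$ so that $e\le\epsilon$ on $[c_0,\infty]$. The terms with $c_i>c_0$ vanish, and Theorem \ref{spectrum}, with $\epsilon/3$ in place of $\epsilon<1$, applies to the others. \hfill $\Box$

\vspace{2mm}

Part $(b)$ is proved in the Appendix.

\begin{remark}
{\rm Suppose that information arrives at a constant rate, $\nu_i=\nu/n$, and that $m/n\to c$. By Theorem \ref{main}, the best efficiency relative to the quasi-score that can be guaranteed is $\int_0^1e(c/s)\,ds$. This equals $1$ if and only if $c=0$, and it equals $0$ if and only if $c\ge1$. For small $c$ it is $1-4c\log(1/c)+O(c)$. Hence, under $(G)$, the full efficiency obtained in \cite{DS} for bounded clusters can be guaranteed precisely when $m=o(n)$.}
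\end{remark}

\begin{corollary}
\label{cov}
Consider $N$ independent observations from $N_m(0,\Sigma)$, with $m/N\to c\in(0,1)$, and let $\epsilon>0$. For a symmetric estimator $\widehat\Sigma$, write $D(\widehat\Sigma)=\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|$. Every sequence of such estimators satisfies
$$\sup_\Sigma P\{D(\widehat\Sigma)>\tau(c)-\epsilon\}\to1.$$
The estimator $\widehat\Sigma=e(c)W_{N+1}^{-1}$, with $c_0>c$, satisfies
$$\sup_\Sigma P\{D(\widehat\Sigma)>\tau(c)+\epsilon\}\to0.$$
\end{corollary}

{\bf Proof.} The map $t\mapsto(1-\tau^2)/t$ preserves the interval $[1-\tau,1+\tau]$. The second statement thus follows from Theorem \ref{spectrum}, which holds for every sequence of matrices $\Sigma$.

For the first, apply Theorem \ref{main}$(b)$ with $n=N+1$ and $\nu_n=\nu=1$. Take $Z_n=\widehat\Sigma^{+}X_n$, with $\widehat\Sigma$ computed from the past errors, and $Z_i=0$ for $i<n$. If $D(\widehat\Sigma)\le\tau(c)-\epsilon$, then \eqref{kant} gives $\cI_n\ge\{1-(\tau(c)-\epsilon)^2\}X_n^T\Sigma^{-1}X_n$. For the matrices $\Sigma$ given by the theorem, this event has probability tending to $0$. \hfill $\Box$

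\begin{remark}
{\rm Numerical integration of \eqref{ode} gives $\rho(1/2)\approx25$ and $e(1/2)\approx0.15$, against $34$ and $0.11$ for the sample covariance. By Lemma \ref{odelemma}$(c)$, the ratio of the two guaranteed efficiencies tends to infinity as $c\to1$.}
\end{remark}

\begin{remark}
{\rm As in \cite{DS}, optimality in Theorem \ref{main} is within a class of martingale transforms; Corollary \ref{cov} has no such restriction. The function $e$ describes the worst case over the covariates, and particular designs can do better, as Section \ref{exog} shows. Assumptions $(G)$ and $(B)$ do not in general cover binary or count responses.}
\end{remark}

\section{Appendix}

\subsection{An operator model for the Cholesky factor}

Fix $c\in(0,1)$ and an integer $K$. Put $h=c/K$ and $d(x)=\sqrt{1-x}$. Let $\mathfrak F$ be the real Hilbert space whose orthonormal basis consists of all finite words in the letters $[aa']$ and $\overline{[aa']}$, $1\le a<a'\le K$. Let $\Omega$ be the empty word, and let $s_{aa'}$ and $\bar s_{aa'}$ be the operators which prefix the corresponding letter. They are isometries with mutually orthogonal ranges. Put $\gamma_{aa'}=s_{aa'}+\bar s_{aa'}^{\,*}$.

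We use the following form of strong asymptotic freeness; see \cite{HT} and, for real matrices, \cite{Sc}.

\begin{itemize}
\item[$(F)$] Let $\bC=(C_{aa'})_{a<a'}$ be independent $l\times l$ matrices with independent $N(0,1/l)$ entries. For every non-commutative polynomial $\mathsf P$, as $l\to\infty$,
$$l^{-1}\tr\,\mathsf P(\bC,\bC^T)\to\langle\Omega,\mathsf P(\gamma,\gamma^*)\Omega\rangle,\qquad \|\mathsf P(\bC,\bC^T)\|\to\|\mathsf P(\gamma,\gamma^*)\|$$
in probability. The convergence of norms also holds with matrix coefficients.
\end{itemize}

A function $f$ on $[0,c]$ acts on $\eta=(\eta_1,\ldots,\eta_K)\in\mathfrak F^K$ by $(f\eta)_a=f(ah)\eta_a$. Define
$$(L\eta)_a=\sqrt h\sum_{a'>a}s_{aa'}\eta_{a'},\qquad (\bar L\eta)_a=\sqrt h\sum_{a'<a}\bar s_{a'a}\eta_{a'},\qquad \cT=d+L+\bar L^*.$$
Thus $\cT$ is upper triangular, with entries $d(ah)$ on the diagonal and $\sqrt h\gamma_{aa'}$ above it. We have $\|L\|,\|\bar L\|\le1$ and, for smooth $f$, in operator norm,
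\begin{equation}
L^*fL=\int_0^xf+O(h),\qquad \bar L^*f\bar L=\int_x^cf+O(h),\qquad L^*f\bar L=0. \label{rel}
\end{equation}

\begin{lemma}
\label{fock}
There is a constant $C$, depending only on $c$, with the following properties.

$(a)$ $(\lambda_--Ch)w\preceq\cT\cT^*\preceq(\lambda_++Ch)w$.

$(b)$ For every $\epsilon>0$ and all large $K$, there are $\eta^\pm\in\mathfrak F^K$, whose components are finite combinations of words, such that $\|\eta^\pm\|\le C$, $\|\eta^+_a\|=\|\eta^-_a\|$ for all $a$, and
$$\Big|\,\|\cT^*\eta^\pm\|^2-\frac{\lambda_\pm}{\lambda_++\lambda_-}\Big|\le\epsilon.$$
\end{lemma}

{\bf Proof.} Fix a sign, drop it from the notation and write $b=w-u$. For $\eta,\theta\in\mathfrak F^K$, let
$$\zeta_1=b\eta-L\theta-\frac dz\bar L\eta,\qquad \zeta_2=z\theta-d\eta-\bar L\eta.$$
We claim that
\begin{eqnarray}
&&\langle\eta,w\eta\rangle-2\langle\theta,\cT^*\eta\rangle+\lambda\|\theta\|^2\nonumber\\
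&&\qquad=\langle\zeta_1,b^{-1}\zeta_1\rangle+\langle\zeta_2,z^{-1}\zeta_2\rangle+O(h)(\|\eta\|^2+\|\theta\|^2). \label{sos}
\end{eqnarray}
To see this, expand the right hand side using \eqref{rel}. The two multiples of $\langle\eta,(d/z)\bar L\eta\rangle$ cancel, and the mixed terms add up to $-2\langle\theta,\cT^*\eta\rangle$. Up to $O(h)$, the remaining terms are quadratic forms in $\theta$ and in $\eta$, with respective coefficients
$$z+\int_0^x\frac1b\qquad\mbox{and}\qquad b+\Big[\frac{d^2}z+\int_x^c\Big(\frac1z+\frac{d^2}{z^2b}\Big)\Big].$$
By \eqref{state}, the first is $z(0)=\lambda$. The bracket has derivative $-2/z$ and equals $u(c)$ at $c$, so it is $u$. This proves \eqref{sos}.

$(a)$ The minimum over $\theta$ of the left hand side of \eqref{sos} is $\langle\eta,w\eta\rangle-\|\cT^*\eta\|^2/\lambda$, attained at $\theta=\cT^*\eta/\lambda$. For the upper sign $b>0$, so the minimum is at least $-O(h)\|\eta\|^2$. For the lower sign $b<0$, and the choice of $\theta$ which makes $\zeta_2=0$ shows that the minimum is at most $O(h)\|\eta\|^2$.

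$(b)$ Scale $\varphi_\pm$ and $q$ so that $\int_0^cwq'=1/(\lambda_++\lambda_-)$. Let $\Theta=\varphi-d^2q/z^2$. By \eqref{state} and \eqref{adjoint}, $\Theta(c)=0$ and
\begin{equation}
q'=\frac1{b^2}\Big(\Theta+\frac{d^2}{z^2}q\Big),\qquad -\Theta'=\frac{d^2}{z^2b^2}\Theta+\Big(\frac1z+\frac{d^2}{z^2b}\Big)^2q. \label{profile}
\end{equation}
Since $q\ge0$, the second equation implies $\Theta\ge0$ and $-\Theta'\ge0$. Start with $\eta^0_a=\{hq'(ah)\}^{1/2}\Omega$ and $\theta^0_a=\{-h\Theta'(ah)\}^{1/2}\Omega$, and define
$$\eta^{j+1}=\frac1b\Big(L\theta^j+\frac dz\bar L\eta^j\Big),\qquad \theta^{j+1}=\frac1z(d\eta^{j+1}+\bar L\eta^j).$$
The vectors $(L\theta^j)_a$ and $(\bar L\eta^j)_a$ are orthogonal, with squared norms $h\sum_{a'>a}\|\theta^j_{a'}\|^2$ and $h\sum_{a'<a}\|\eta^j_{a'}\|^2$. By \eqref{profile} and induction, for each fixed $j$,
$$\|\eta^j_a\|^2=hq'(ah)+O(h^2),\qquad \|\theta^j_a\|^2=-h\Theta'(ah)+O(h^2).$$

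Fix an integer $J$, take $K$ large, and put $(\eta,\theta)=J^{-1/2}\sum_{j=0}^{J-1}(\eta^j,\theta^j)$. The summands are orthogonal, because the $j$th involves only words of length $j$. For this pair,
$$\zeta_1=J^{-1/2}b(\eta^0-\eta^J),\qquad \zeta_2=J^{-1/2}(z\theta^0-d\eta^0-\bar L\eta^{J-1}),$$
and both are $O(J^{-1/2})$. Now \eqref{sos} is an identity between self-adjoint operators, up to $O(h)$ in norm. Applying these operators to $(\eta,\theta)$ shows that $w\eta-\cT\theta$ and $\lambda\theta-\cT^*\eta$ are $O(J^{-1/2})$. Hence
$$\|\cT^*\eta\|^2=\lambda\langle\eta,w\eta\rangle+O(J^{-1/2})=\lambda\int_0^cwq'+O(J^{-1/2}).$$
Finally, $q'$ is bounded away from $0$. We can therefore rescale each component by a factor $1+O(h)$ to get $\|\eta_a\|^2=hq'(ah)$, which is the same for both signs. Taking $J$ and then $K$ large proves $(b)$. \hfill $\Box$

\vspace{2mm}

To connect $\cT$ with the factor $T$ in \eqref{bartlett}, suppose that $m=Kl$ and split $T$ into $l\times l$ blocks. The matrices $C_{aa'}=\sqrt{N/l}\,T_{aa'}$, $a<a'$, are as in $(F)$. Let $\widetilde T=\widetilde T(\bC)$ be obtained from $\cT$ by substituting $C_{aa'}$ for $\gamma_{aa'}$.

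Replacing entries of a centred Gaussian matrix with independent entries by zeros does not increase its expected norm, by Jensen's inequality. So the strictly upper triangular parts of the diagonal blocks of $T$ have norm at most $2\sqrt{l/N}+o_P(1)$, and the part of $T$ above these blocks has norm at most $2+o_P(1)$. Also $T_{jj}=d(j/N)+o_P(1)$, uniformly in $j$. Consequently, uniformly for $m/N$ near $c$,
\begin{equation}
\|T-\widetilde T\|\le C(K^{-1/2}+|m/N-c|)+o_P(1). \label{approx}
\end{equation}
If $K$ does not divide $m$, the same holds for the submatrix formed by the last $K\lfloor m/K\rfloor$ rows and columns.

\subsection{Proof of Theorem \ref{spectrum}}

Write $\Sigma=U^TU$, with $U$ upper triangular with positive diagonal. Replacing $\be_s$ by $U^{-T}\be_s$ replaces $W_i$ by $UW_iU^T$, which has the same eigenvalues as $\Sigma^{1/2}W_i\Sigma^{1/2}$. We may thus assume that $\Sigma=I$.

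Consider any sequence with $m/N\to c\in[0,c_0]$. It suffices to show that the inequality at time $i=N+1$ eventually fails with probability at most $N^{-2}$. Indeed, by compactness, this bound then holds for all $N\ge m/c_0$ once $m$ is large, and we can sum over $N$. If $c=0$, the claim follows from Lemma \ref{odelemma}$(c)$ and the exponential tail bound for $\|S-I\|$ in \cite{Ve}. Let $c>0$.

Assume $(G)$. The matrix $W_i^{-1}$ is $T^TDT$, where $D$ is the diagonal matrix of the reciprocal weights. Adding fewer than $K$ independent coordinates makes it a leading principal submatrix of a matrix of the same form, so we may assume that $K$ divides $m$. By $(F)$ and Lemma \ref{fock}$(a)$, the eigenvalues of $\widetilde T^Tw^{-1}\widetilde T$ lie within $Ch+o_P(1)$ of $[\lambda_-,\lambda_+]$. Use \eqref{approx} and let $K\to\infty$. The eigenvalues of $W_i$ then lie within $o_P(1)$ of
$$\frac{2\lambda_+\lambda_-}{\lambda_++\lambda_-}\Big[\frac1{\lambda_+},\frac1{\lambda_-}\Big]=[1-\tau(c),1+\tau(c)].$$
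The extreme singular values of $D^{1/2}T$ are $O(N^{-1/2})$-Lipschitz functions of independent standard normal variables. By Gaussian concentration, the failure probability is exponentially small in $N$.

Under $(B)$ we use the spectrum universality theorem of \cite{BvH}, which we recall. Let $Y$ be a constant matrix plus a sum of independent centred matrices of norm at most $R$, all symmetric and of order $N'$. Let $Y_G$ be a Gaussian matrix whose entries have the same means and covariances. Put $\sigma^2=\|{\rm E}(Y-{\rm E}Y)^2\|$, and let $\sigma_*^2$ be the supremum of ${\rm Var}\langle v,Yv'\rangle$ over unit vectors. Then, with probability at least $1-N'\exp(-t)$, the spectra of $Y$ and $Y_G$ are within Hausdorff distance
$$C(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt),$$
where $C$ is universal.

Replacing the weights by a fixed step function changes $W_i$ by a factor arbitrarily close to $1$, in the order $\succeq$. We may therefore suppose that \eqref{nested} has a fixed number of terms, with fixed non-zero coefficients. Let $G$ be the matrix with rows $\be_1^T,\ldots,\be_N^T$. Let $Y(\lambda)$ be the symmetric matrix of the quadratic form
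$$\lambda\|\theta\|^2+\sum_j\omega_j\{-2\theta^TJ_j\phi_j+2N^{-1/2}\psi_j^TGJ_j\phi_j-\|\psi_j\|^2\}$$
in the variables $\theta,\phi_j,\psi_j$. Its Schur complement on $\theta$ is $\lambda I-W_i$. Let $Y_0$ be the matrix of $2N^{-1/2}\psi^TG\phi-\|\psi\|^2$, whose Schur complement on $\phi$ is $S$. These matrices are affine in the independent variables $\chi_{sj}$, with $R,\sigma_*=O(N^{-1/2})$, $\sigma=O(1)$ and $N'=O(N)$.

For Gaussian errors, $Y_0$ has a bounded inverse, apart from an exponentially small probability. So does $Y(\lambda)$, uniformly for bounded $\lambda$ at distance at least $\epsilon$ from $[1-\tau(c),1+\tau(c)]$. Take $t=4\log N$. With probability $1-O(N^{-3})$, the same then holds under $(B)$ for $Y_0$ and for $\lambda$ in any fixed finite set. The first fact bounds $\|W_i\|$. Since $Y(\lambda)$ is $1$-Lipschitz in $\lambda$, the second, applied to a fine grid, excludes eigenvalues of $W_i$ at distance $\epsilon$ or more from the interval. \hfill $\Box$

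\subsection{Least favourable covariates}

Let $l=\lfloor m/K\rfloor$. Divide the last $Kl$ coordinates into blocks $1,\ldots,K$, and call the remaining ones block $0$. Let $\cO$ be the group of block diagonal orthogonal matrices which are the identity on block $0$. It acts on $\bC$ by $O\cdot\bC=(O_aC_{aa'}O_{a'}^T)$, and this action preserves the distribution of $\bC$.

\begin{lemma}
\label{pair}
For $c\in(0,1)$ and $\epsilon>0$, there are $K$, a constant $C_1$, a neighbourhood of $c$, and $m\times m$ covariance matrices $\Gamma_\pm(\bC)$ such that:

$(a)$ $\Gamma_\pm(O\cdot\bC)=O\Gamma_\pm(\bC)O^T$ for $O\in\cO$, and the eigenvalues of $m\Gamma_\pm$ lie in $[1/C_1,C_1]$;

$(b)$ the trace of each diagonal block of $\Gamma_+-\Gamma_-$ tends to $0$ in probability;

$(c)$ $|\tr(TT^T\Gamma_\pm)-\lambda_\pm/(\lambda_++\lambda_-)|\le\epsilon$ with probability tending to $1$, uniformly for $m/N$ in the neighbourhood.
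\end{lemma}

{\bf Proof.} Take $\eta^\pm$ from Lemma \ref{fock}$(b)$, with $\epsilon/2$ in place of $\epsilon$. By induction on its length, every word is a real polynomial in $\gamma,\gamma^*$ applied to $\Omega$. Hence $\eta^\pm_a=\mathsf P^\pm_a(\gamma,\gamma^*)\Omega$ for some polynomials $\mathsf P^\pm_a$. Let $F_\pm$ be the $m\times l$ matrix with blocks $\mathsf P_a^\pm(\bC,\bC^T)$ and with zeros in block $0$. For a small $\epsilon'>0$, put
$$\Gamma^0_\pm=l^{-1}F_\pm F_\pm^T\,1_{\{\max\|C_{aa'}\|\le3\}},\qquad \Gamma_\pm(\bC)=\int_{\cO}O^T\Gamma_\pm^0(O\cdot\bC)O\,dO+\frac{\epsilon'}mI,$$
where $dO$ is the Haar probability. Then $(a)$ holds.

By $(F)$ and boundedness, the block traces of $\Gamma^0_\pm$ converge in $L^1$ to $\|\eta^\pm_a\|^2$, and $\tr(\widetilde T\widetilde T^T\Gamma^0_\pm)$ converges in $L^1$ to $\|\cT^*\eta^\pm\|^2$. Averaging over $\cO$ preserves these limits, since $\widetilde T(O\cdot\bC)=O\widetilde T(\bC)O^T$. This gives $(b)$. The limit of $\tr\,\Gamma^0_\pm$ is bounded independently of $K$, and the last $Kl$ rows of $T$ vanish on block $0$. So $(c)$ follows from \eqref{approx}, if $K$ is large and $\epsilon'$ and the neighbourhood are small. \hfill $\Box$

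\vspace{2mm}

Given $T$, draw independent vectors $\eta_\pm\sim N(0,\Gamma_\pm(\bC))$ and set
$$\xi=\eta_++\eta_-,\qquad \delta=\eta_+-\eta_-.$$
A quadratic form in $(\eta_+,\eta_-)$ with a bounded matrix has conditional variance $O(1/m)$. Hence, with probability tending to $1$,
\begin{equation}
\big|\|T^T\xi\|^2-1\big|\le3\epsilon,\quad \big|\|T^T\delta\|^2-1\big|\le3\epsilon,\quad |\langle T^T\xi,T^T\delta\rangle-\tau(c)|\le3\epsilon. \label{angles}
\end{equation}
The vector $\xi$ will determine the covariate. The next lemma shows that $\delta$ cannot be located from $\xi$. Its exceptional probability is small enough to absorb the other information available to a rule.

\begin{lemma}
\label{hidden}
There are events $\mathcal G_m$, determined by $\bC$ and of probability tending to $1$, with the following property. For every $\alpha>0$, all large $m$, and every Borel map $v$ from $\mathbb R^m$ to its unit ball,
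$$P\big(\mathcal G_m\cap\{P(|v(\xi)^T\delta|>\alpha\mid\bC)>\alpha\}\big)\le\exp(-m^{5/3}).$$
\end{lemma}

{\bf Proof.} Let $\mathcal G_m$ be the event that the traces in Lemma \ref{pair}$(b)$ are at most $\epsilon_m$ in absolute value, where $\epsilon_m\to0$ slowly. Let $\kappa=\lceil m^{3/4}\rceil$, and let $(\xi^j,\delta^j)$, $j\le\kappa$, be conditionally independent copies of $(\xi,\delta)$ given $\bC$. Let $\mathcal V$ be spanned by block $0$ and all the block components $\xi_a^j$, and let $\pi$ be the orthogonal projection onto $\mathcal V$. For a large constant $C_2$, consider the event
$$\mathcal E=\Big\{\|(\delta^1,\ldots,\delta^\kappa)\|\le C_2,\ \ \sum_j\|\pi\delta^j\|\le\alpha^2\kappa/4\Big\}.$$

We first show that $P(\mathcal E\mid\bC)\to1$, uniformly on $\mathcal G_m$. The first condition is a bound on the norm of a Gaussian matrix. For the second, fix $j$ and $a\ge1$. The projections of $\xi^j_a$ and $\delta^j_a$ onto the span of $\{\xi_a^{j'}:j'\ne j\}$ have mean square $O(\kappa/m)$. Moreover, $\|\xi_a^j\|$ is bounded away from $0$ in probability, and $\langle\xi^j_a,\delta^j_a\rangle\to0$ in probability on $\mathcal G_m$. Block $0$ contributes a mean square $O(1/m)$. Thus $\|\pi\delta^j\|\to0$ in probability. Its second moment is bounded, so it also tends to $0$ in mean, and Markov's inequality applies.

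Unconditionally, the joint distribution of the copies is invariant under $\cO$. It is therefore unchanged if each $\delta^j$ is replaced by $O\delta^j$, where $O$ is uniform on the subgroup of $\cO$ that fixes $\mathcal V$ pointwise. This subgroup is a product of $K$ orthogonal groups of order $l-\kappa$, and the replacement does not affect $\mathcal E$.

A uniform orthogonal matrix $O'$ of order $l'$ satisfies
$${\rm E}\exp\tr(O'M)\le\exp(C\|M\|_F^2/l')$$
for every $M$, with $C$ universal. Indeed, the conditional mean of a standard Gaussian matrix, given its orthogonal polar factor $O'$, is $O'$ times a constant of order $\sqrt{l'}$, and Jensen's inequality applies.

Now condition on the copies, and suppose that $\mathcal E$ holds. For each choice of signs, $\sum_j\pm v(\xi^j)^TO(I-\pi)\delta^j$ has the form $\tr(OM)$ on $\mathcal V^\perp$, with $\|M\|_F\le C_2\sqrt\kappa$. A Chernoff bound at the level $\alpha^2\kappa/4$ and a union bound over the signs give
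\begin{equation}
P\Big(\mathcal E\cap\Big\{\sum_j|v(\xi^j)^T\delta^j|\ge\alpha^2\kappa/2\Big\}\Big)\le2^\kappa\exp(-c'm\kappa), \label{replica}
\end{equation}
where $c'>0$ does not depend on $m$ or $v$. On the event in the statement of the lemma, the event in \eqref{replica} has conditional probability at least $1/2$ given $\bC$, for large $m$, by Chebyshev's inequality. Since $m\kappa\ge m^{7/4}$, the lemma follows. \hfill $\Box$

\subsection{Proof of Theorem \ref{main}$(b)$}

We first allow any positive definite $\Sigma$. Fix a small $\epsilon>0$. It suffices to obtain both conclusions with errors at most a universal multiple of $\epsilon\nu$, with probability tending to $1$, since $\epsilon$ can then be sent to $0$ slowly. All bounds below are uniform over the rules.

Choose $0<c_-<c_+<1$ such that $e\ge1-\epsilon$ on $[0,2c_-]$ and $e(c_+)\le\epsilon$. Cover $[c_-,c_+]$ by finitely many neighbourhoods from Lemma \ref{pair}, on each of which $e$ varies by at most $\epsilon$.

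\vspace{2mm}

{\em Step 1: a random covariance.} The group of upper triangular matrices with positive diagonal is solvable, hence amenable. By Reiter's condition, it carries compactly supported probability measures that are arbitrarily close in total variation to their left translates, uniformly over any given compact set of translations; see \cite{BM}. For each $m$, choose such a measure $\Pi$ with
\begin{equation}
{\rm E}\|T\Pi-\Pi\|_{TV}\le1/m \label{reiter}
\end{equation}
for the factors $T$ in \eqref{bartlett} of all sample sizes $N\in[m/c_+,m/c_-]$. Draw $U$ from $\Pi$. Put $\Sigma=U^TU$ and $\be_i=U^TG_i$, with independent standard normal vectors $G_i$.

\vspace{2mm}

{\em Step 2: the covariates.} Divide the times $i\le m/c_-$ into $O(\sqrt m)$ consecutive windows of length at most $\lceil\sqrt m\rceil$. At the start of a window, collect all past errors. If there are fewer than $\lceil m/c_+\rceil$, complete them to this number with new fictitious errors from $N_m(0,\Sigma)$. Write the resulting $N\times m$ matrix as $\sqrt NQ\widehat U$, where $\widehat U=TU$ and $Q,T$ are as in \eqref{bartlett}. Select a neighbourhood containing $m/N$, draw $(\xi,\delta)$ as above, and put
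$$X_i=\sqrt{\nu_i}\,\widehat U^T\xi$$
for every $i$ in the window. These covariates are predictable when the auxiliary variables are included in the filtration, and $X_i^T\Sigma^{-1}X_i=\nu_i\|T^T\xi\|^2$.

After the last window, take any predictable $X_i$ with $X_i^T\Sigma^{-1}X_i=\nu_i$. At those times ${\rm eff}_i\le1\le e(c_i)+\epsilon$.

\vspace{2mm}

{\em Step 3: what the rule can know.} Fix $i$ in a window. Let $v=\widehat UZ_i/\|\widehat UZ_i\|$, with $v=0$ if $Z_i=0$. We claim that, uniformly in $i$,
\begin{equation}
v^T\delta\stackrel P\longrightarrow0. \label{orth}
\end{equation}

Let $\Lambda$ be the following list of $O(\sqrt m)$ vectors. It contains $T^{-T}G_s=\widehat U^{-T}\be_s$ for each $s<i$ in the present window. It also contains $\sqrt m\,T^{-T}T_*^T\xi_*$ for each earlier window, where $T_*$ and $\xi_*$ belong to that window. The covariates of an earlier window are known multiples of $\widehat U^TT^{-T}T_*^T\xi_*$. Thus everything available to the rule, and hence $v$, is a function of $(Q,\widehat U,\Lambda,\xi)$.

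The variables $Q,T,T_*,\Lambda,\xi,\delta$ are jointly independent of $U$, and given them $\widehat U$ has distribution $T\Pi$. By \eqref{reiter}, at a cost of $1/m$ in probability, we may suppose that $\widehat U$ is independent of them.

Let $\mathcal A$ be the event that $T$, all the $T_*$ and their inverses have norms bounded by a suitable constant, so that $P(\mathcal A)\to1$. Condition on the real and fictitious standard normal vectors which determine $Q$, $T$ and the $T_*$. The members of $\Lambda$ are then independent centred Gaussian vectors. They are independent of $(\xi,\delta)$, whose distribution depends only on $\bC$. On $\mathcal A$, their covariance matrices have eigenvalues bounded away from $0$ and $\infty$. Hence, on $\mathcal A$, the conditional distribution of $\Lambda$ is at most $\exp(Cm^{3/2})\mu$, for a fixed Gaussian probability measure $\mu$.

For $\alpha>0$, let $\Psi(Q,\widehat U,\ell,\bC)$ be the probability, over $(\xi,\delta)$ given $\bC$, that $|v(Q,\widehat U,\ell,\xi)^T\delta|>\alpha$. Then
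\begin{eqnarray*}
P(|v^T\delta|>\alpha)&\le&\alpha+1/m+P(\mathcal A^c)+P(\mathcal G_m^c)\\
&&+\exp(Cm^{3/2})\int P\big(\mathcal G_m\cap\{\Psi(Q,\widehat U,\ell,\bC)>\alpha\}\big)\,\mu(d\ell).
\end{eqnarray*}
The pair $(Q,\widehat U)$ is now independent of $\bC$. By Lemma \ref{hidden}, the integrand is at most $\exp(-m^{5/3})$. As $\alpha$ is arbitrary, \eqref{orth} follows.

\vspace{2mm}

{\em Step 4: the efficiency.} If $\nu_i>0$ and $v\ne0$, then ${\rm eff}_i$ is the squared cosine of the angle between $T^{-1}v$ and $T^T\xi$. By \eqref{orth}, the directions of $T^{-1}v$ and $T^T\delta$ are asymptotically orthogonal. Bessel's inequality and \eqref{angles} give
$${\rm eff}_i\le1-\frac{\langle T^T\xi,T^T\delta\rangle^2}{\|T^T\xi\|^2\|T^T\delta\|^2}+o_P(1)\le e(c)+12\epsilon+o_P(1),$$
where $c$ is the point whose neighbourhood was selected. If no fictitious errors were used, then $c_i-m/N\to0$. Otherwise $m/N\to c_+$. In both cases $e(c)\le e(c_i)+3\epsilon$ for large $m$.

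Thus ${\rm eff}_i\le e(c_i)+16\epsilon$ and $|\|T^T\xi\|^2-1|\le3\epsilon$, outside an event whose probability tends to $0$ uniformly in $i$. The second moment of $\|T^T\xi\|^2$ is bounded. So the sum of $\nu_i(1+\|T^T\xi\|^2)$ over the exceptional indices has expectation $o(\nu)$. By \eqref{CS}, both conclusions hold with errors $O(\epsilon\nu)$, with probability tending to $1$. This probability is an average over $U$, so it is at least as large for some fixed $U$.

\vspace{2mm}

{\em Step 5: correlation matrices.} Carry out the construction in dimension $m-1$, which changes $e(c_i)$ by $o(1)$ uniformly in $i$. Denote its errors by $\be_i'$ and their covariance by $\Sigma'$. Add an independent standard normal coordinate $\varepsilon_{i0}$ with zero covariate. It provides the rule only with an independent randomization, and using it in the $i$th term can only increase $Z_i^T\Sigma Z_i$. The bounds therefore hold for the covariance ${\rm diag}(1,\Sigma')$.

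For small $t>0$, the vector with components
$$\varepsilon_{i0}\quad\mbox{and}\quad(1-t^2\Sigma'_{jj})^{1/2}\varepsilon_{i0}+t\varepsilon'_{ij},\quad 1\le j\le m-1,$$
has unit variances. Apply the known linear map $(a_0,a_j)\mapsto(a_0,(a_j-a_0)/t)$ to responses and covariates. This takes rules to rules, and preserves $\cI_n$ and $X_i^T\Sigma^{-1}X_i$. As $t\to0$, the covariance of the transformed errors tends to ${\rm diag}(1,\Sigma')$, uniformly on the support of $\Pi$. Generate the transformed covariates from the transformed errors as in Step 2. For fixed $m$ and $n$, the distribution of the transformed data then converges in total variation to the one just treated. Since our bounds are uniform over the rules, it remains to choose $t=t(m)$ small enough before fixing $U$. \hfill $\Box$

\end{document}
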